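# Recursive volume pivoting for the LU factorization, with a communication avoiding variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe LU_RVP, an LU factorization with recursive volume pivoting. It exchanges rows only. All results are for nonsingular real $n\times n$ matrices in exact arithmetic. The pivot search is randomized. With fast matrix multiplication it takes $O(n^{2.96})$ expected operations, and it always returns a row order with growth factor $O(n^{23/6})$. Polynomial growth is thus obtained within the $\frac23n^3+o(n^3)$ operations of partial pivoting. With classical multiplication, the same expected count gives growth $n^{O(\log\log n)}$.

We also describe a communication avoiding variant, CALU_RVP, for $P$ processors, where $P$ is a power of $4$ and $n/(\sqrt P\log_2P)$ is an integer at least $\log_2P$. It has the same leading arithmetic cost as the CALU_PRRP algorithm of Khabou, Demmel, Grigori and Gu, and its numbers of words and messages have the same order. Its deterministic version has growth $n^{O(\log P)}$ at panel boundaries and $n^{O(\log n)}$ over all steps. With the randomized search and fast multiplication inside each processor, the bound $n^{O(\log P)}$ holds over all steps. The corresponding exponent for CALU_PRRP is of order $\sqrt P\log^3P$.

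**Key words:** LU factorization, growth factor, communication avoiding, volume sampling

## 1 Introduction

Gaussian elimination writes a row permutation of a matrix $A$ as a product $LU$ of triangular factors. Its backward error is governed by the growth factor

$$g_W=\frac{\max_{i,j,k}|a^{(k)}_{ij}|}{\max_{i,j}|a_{ij}|},$$

where $a^{(k)}_{ij}$ are the entries after $k$ elimination steps. For Gaussian elimination with partial pivoting (GEPP), $g_W$ can reach $2^{n-1}$ [20]. On a parallel machine, GEPP also requires a synchronization for every column. The CALU algorithm [8] avoids this by choosing the pivots of a whole panel in a tournament, but its growth bound is larger.

Khabou, Demmel, Grigori and Gu [10] choose the pivots of each panel of $b$ columns by a strong rank revealing QR factorization with threshold $\tau$. They obtain the bound $(1+\tau b)^{n/b}$ for their algorithm LU_PRRP. For its communication avoiding version CALU_PRRP, with a reduction tree of height $H$, they obtain $(1+\tau b)^{\frac nb(H+1)-1}$. They leave open the design of a communication avoiding algorithm whose bound is in general below that of GEPP.

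These bounds control the trailing matrix between panels, and they cannot be made polynomial by widening the panels, because the diagonal blocks are still factored by GEPP. For example, let $W$ be the $b\times b$ matrix with ones on the diagonal and in the last column, $-c$ below the diagonal, and zeros elsewhere, where $0<c<1$. For $A=W\oplus I$, the first panel forces the choice of the rows of $W$. GEPP then produces growth $(1+c)^{b-1}$, in whatever order it receives these rows.

Smaller growth is known when more than row exchanges is allowed. Complete pivoting has growth $n^{O(\log n)}$ [20, 3], and a cheaper randomized form of it is given in [12]. Shah and Urschel [16] have shown that the growth of complete pivoting is not polynomial. One can also multiply $A$ by a random orthogonal matrix and omit pivoting (see [19]), but the result is then a factorization of a different matrix.

For row exchanges, Shah and Urschel [16] proved that every nonsingular matrix has an order with polynomial growth. This is an existence theorem. It uses a nested sequence of row sets, each distributed by volume sampling, and such sequences exist by a theorem of Lyons [11]. Sampling one panel after another in the direct way is efficient, but the bound of Grigori and Xue [9] for that procedure again loses a factor for every panel.

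The first part of this paper shows that a row order with polynomial growth can be found with fewer operations than classical elimination itself uses. The algorithm, LU_RVP, keeps the volume sampling distribution exactly at all panel boundaries, so that there is no loss from one panel to the next. It then treats the diagonal blocks recursively. The number of panels per block is squared at each level. A constant number of levels therefore suffices, and with fast multiplication each level has subcubic expected cost.

The second part concerns communication. We give a deterministic rule that selects the pivot rows of a wide panel by running two unpivoted eliminations side by side and comparing their pivots. It can be blocked like a Cholesky factorization. The resulting algorithm, CALU_RVP, attains the communication lower bounds up to factors polylogarithmic in $P$. Under the conditions on $n$ and $P$ given in the abstract, its deterministic version has growth $n^{O(\log n)}$. This is below $2^{n-1}$ for all large $n$, uniformly in $P$, which answers the question of [10] asymptotically.

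As in [10], growth is measured in exact arithmetic. Our algorithms use exact comparisons, and the randomized ones draw uniform real numbers. We do not analyze rounding errors in the pivot search, and we report no experiments.

Section 2 introduces LU_RVP and bounds its growth. Section 3 does the same for CALU_RVP, and Section 4 compares its costs with the lower bounds. Section 5 concludes. The appendices contain standard facts on volume sampling and the detailed counts.

## 2 LU_RVP method

### 2.1 The algebra

Let $H\subseteq\mathbb R^m$ be a subspace of dimension $k$. A set $S$ of $k$ indices is a *pivot set* for $H$ if restriction to $S$ is a bijection from $H$ to $\mathbb R^S$. We then write $\Pi_Sy$ for the unique vector of $H$ that agrees with $y$ on $S$. With the indices of $S$ listed first,

$$\Pi_S=\begin{bmatrix}I&0\\X&0\end{bmatrix},\qquad I-\Pi_S=\begin{bmatrix}0&0\\-X&I\end{bmatrix}.$$

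For $0<k<m$ both matrices have norm $(1+\|X\|^2)^{1/2}$. Unmarked norms are spectral norms.

Let $H_k$ be the span of the first $k$ columns of $A$. A row order is *admissible* if, for every $k$, its first $k$ rows form a pivot set $S_k$ for $H_k$. The active matrix after $k$ steps is then a submatrix of $(I-\Pi_{S_k})A$. Hence

$$g_W\le\sqrt n\,\rho,\qquad\text{where }\rho=\max_k\|\Pi_{S_k}\|.\tag{1}$$

Up to the row permutation, the $k$th column of $L$ is a column of $\Pi_{S_k}$, so $\rho$ also bounds the multipliers.

Suppose that $S\subset S'$ are pivot sets for $H_k\subset H_{k'}$. Their *diagonal block* is

$$W=\big((I-\Pi_S)A\big)(S'\setminus S,\;k+1:k').$$

It is the Schur complement of $A(S,1:k)$ in $A(S',1:k')$, so it is nonsingular. The rows of $S'\setminus S$ can be ordered by looking at $W$ alone.

**Lemma 1.** *Let $\|\Pi_S\|,\|\Pi_{S'}\|\le\kappa$, with $\kappa\ge1$. Let $T\subseteq S'\setminus S$ be a pivot set for the span of the first $l$ columns of $W$, with projector $\hat\Pi_T$. Then $S\cup T$ is a pivot set for $H_{k+l}$, and*

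$$\|\Pi_{S\cup T}\|\le2\kappa^2\max(1,\|\hat\Pi_T\|).$$

*Proof.* Let $E$ consist of the columns of the identity indexed by $S'\setminus S$, and let $R=(I-\Pi_S)A(:,k+1:k')$. The columns of $R$ lie in $H_{k'}$ and agree on $S'$ with those of $EW$. Thus $R=\Pi_{S'}EW$.

Given $y$, write $\hat\Pi_TE^T(I-\Pi_S)y=W(:,1:l)z$. The vector $\Pi_Sy+R(:,1:l)z$ belongs to $H_{k+l}$ and agrees with $y$ on $S\cup T$. Since $y$ is arbitrary, $S\cup T$ is a pivot set, and

$$\Pi_{S\cup T}=\Pi_S+\Pi_{S'}E\,\hat\Pi_T\,E^T(I-\Pi_S).$$

Taking norms gives the bound. ∎

We obtain pivot sets by volume sampling. If the columns of $V$ form a basis of $H$, put

$$\mu_H(S)=\frac{\det V(S,:)^2}{\det V^TV}\quad(|S|=k),\qquad K_H=V(V^TV)^{-1}V^T.$$

The distribution $\mu_H$ is supported exactly on the pivot sets. We say that a random set $S$ has the symmetric *kernel* $K$ if $\Pr[T\subseteq S]=\det K(T,T)$ for all $T$. We use four standard facts [1, 11, 14], whose proofs are recalled in Appendix A.

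**(V1)** A set with distribution $\mu_H$ has kernel $K_H$.

**(V2)** Let $S$ have kernel $K$, let $\epsilon\in\{0,1\}$, and suppose that the event $\mathbf 1_{i\in S}=\epsilon$ has positive probability. Conditionally on it, $S\setminus\{i\}$ has the following kernel on the remaining indices:

$$K-\frac{K(:,i)K(i,:)}{K_{ii}-1+\epsilon}.\tag{2}$$

**(V3)** If $S\sim\mu_H$, this conditional distribution is $\mu_{H^{i,\epsilon}}$. Here $H^{i,0}$ is obtained by deleting coordinate $i$ from all vectors of $H$, and $H^{i,1}$ by deleting it from those vectors of $H$ that vanish at $i$.

**(V4)** Every pivot set satisfies

$$\|\Pi_S\|_F^2=k+\sum_{i\in S,\;j\notin S}\frac{\mu_H(S-i+j)}{\mu_H(S)}.\tag{3}$$

If $S\sim\mu_H$, then $\mathbb E\|\Pi_S\|_F^2\le m^2$.

To pass from one panel boundary to the next, we must enlarge a sample of $\mu_H$ to a sample of $\mu_{H'}$, where $H\subseteq H'$. Lyons [11] proved that this is possible. Algorithm 1 does it by revealing one coordinate at a time, in the manner of a localization scheme [5].

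**Algorithm 1.** EXTEND$(H,H',S)$, for $H\subseteq H'$ and a pivot set $S$ for $H$.

1. Let $x$ and $x'$ be the diagonals of $K_H$ and $K_{H'}$. Let $F=\{i:0<x'_i<1\}$.
2. If $F$ is empty, return $\{i:x'_i=1\}$.
3. If $x_i=x_i'$ for some $i\in F$, take the first such $i$. Otherwise draw $i\in F$ with probability proportional to $x_i'(1-x_i')/(x_i'-x_i)$.
4. Put $\epsilon=\mathbf 1_{i\in S}$. Return the union of $S\cap\{i\}$ and EXTEND$(H^{i,\epsilon},H'^{\,i,\epsilon},S\setminus\{i\})$.

**Lemma 2.** *The output of Algorithm 1 contains $S$. If $S\sim\mu_H$, the output has distribution $\mu_{H'}$.*

*Proof.* We use induction on the number of coordinates. Since $H\subseteq H'$, we have $x\le x'$.

If $F$ is empty, $\mu_{H'}$ is concentrated on the set returned. This set contains $S$, because $i\in S$ implies $x_i'\ge x_i>0$.

Otherwise, the outcome $\epsilon$ has positive probability under $\mu_H$ because $S$ is a pivot set, and under $\mu_{H'}$ because $i\in F$. By definition $H^{i,\epsilon}\subseteq H'^{\,i,\epsilon}$. The recursive call is therefore valid, and the output contains $S$.

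Let $c_i$ be the probability of choosing $i$ in step 3. It does not depend on $S$. By (V3) and induction, given $(i,\epsilon)$, the output has the distribution $\mu_{H'}$ conditioned on the same outcome at $i$. So a set $T$ is returned with probability

$$\mu_{H'}(T)\sum_{i\in F}c_i\left(\frac{x_i}{x_i'}\mathbf 1_{i\in T}+\frac{1-x_i}{1-x_i'}\mathbf 1_{i\notin T}\right)
=\mu_{H'}(T)\left(1-\sum_{i\in F}c_i\frac{x_i'-x_i}{x_i'(1-x_i')}\,(\mathbf 1_{i\in T}-x_i')\right).$$

In the first case of step 3, the last sum is zero. In the second case it is a multiple of $\sum_{i\in F}(\mathbf 1_{i\in T}-x_i')$. If $\mu_{H'}(T)>0$, then $\mathbf 1_{i\in T}=x_i'$ outside $F$, so this sum equals $|T|-\operatorname{tr}K_{H'}=0$. ∎

Calling Algorithm 1 once per column would cost more than the factorization. Algorithm 2 calls it only at panel boundaries. It depends on an integer $r\ge2$.

**Algorithm 2.** ORDER$(W,j)$, for a nonsingular $m\times m$ matrix $W$ at depth $j$.

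1. If $m=1$, return its row.
2. Put $t=\min(r^{2^j},m)$. For $0\le l\le t$, let $G_l$ be the span of the first $\lceil lm/t\rceil$ columns of $W$.
3. Put $T_0=\emptyset$ and $T_l=\text{EXTEND}(G_{l-1},G_l,T_{l-1})$ for $l=1,\dots,t$.
4. If $\sum_l\|\Pi_{T_l}\|_F^2>2tm^2$, go back to step 3.
5. For $l=1,\dots,t$, list the rows of $T_l\setminus T_{l-1}$ in the order given by ORDER$(W_l,j+1)$, where $W_l$ is the diagonal block of $T_{l-1}\subset T_l$.

LU_RVP permutes the rows of $A$ according to ORDER$(A,0)$. It then performs classical elimination without pivoting, in $\frac23n^3+O(n^2)$ operations. Fast multiplication, when it is used, serves only to choose the permutation.

### 2.2 Numerical stability

Assume that two $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations, with $2<\omega\le3$, and put

$$\theta=2+\frac1{4-\omega}.$$

Then $\theta<3$ whenever $\omega<3$.

**Theorem 1.** *For every nonsingular $A$ and every integer $r\ge2$, ORDER$(A,0)$ performs $O(rn^\theta)$ expected operations. In exact arithmetic, every order that it returns is admissible and satisfies*

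$$\rho\le(4n^3)^d,\qquad d=\left\lceil\log_2\left(1+\frac{\log n}{\log r}\right)\right\rceil.$$

*For the three choices of parameters in Table 1, the bounds listed there hold.*

**Table 1.** Cost of the pivot search and growth factor of LU_RVP.

| Multiplication | $r$ | Expected cost | $\rho$ | $g_W$ |
|---|---|---|---|---|
| $\omega=2.38$ [6] | $\lceil n^{1/3}\rceil$ | $O(n^{2.96})$ | $O(n^{10/3})$ | $O(n^{23/6})$ |
| Strassen [17] | $\lceil n^{1/7}\rceil$ | $O(n^{2.99})$ | $O(n^5)$ | $O(n^{11/2})$ |
| classical | $2$ | $O(n^3)$ | $n^{O(\log\log n)}$ | $n^{O(\log\log n)}$ |

*Proof.* By Lemma 2, each $T_l$ produced in step 3 has distribution $\mu_{G_l}$. By (V4), the sum in step 4 has expectation at most $tm^2$. Each trial therefore succeeds with probability at least $1/2$. The operation count follows from this and is given in Appendix B.

After step 4, Lemma 1 applies with $\kappa^2=2tm^2$. By induction the order is admissible, and

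$$\rho(W)\le4tm^2\max_l\rho(W_l).\tag{4}$$

When $t=m$, every column is a panel boundary, and we have directly

$$\rho(W)\le\sqrt2\,m^{3/2}.\tag{5}$$

Put $N_j=r^{2^j-1}$, so that $N_{j+1}=N_jr^{2^j}$. At depth $j$ there are at most $N_j$ blocks, each of order at most $\lceil n/N_j\rceil$. Since $N_d\ge n$, all blocks at depth $d$ have order one. The factor in (4) is at most $4n^3$, which proves the general bound.

If $r=\lceil n^{1/3}\rceil$, the blocks at depth one have order at most $r^2$, so (5) applies to them. Thus

$$\rho\le4rn^2\cdot\sqrt2\,r^3=O(n^{10/3}).$$

For $\omega=2.38$ we have $\theta+1/3<2.96$.

If $r=\lceil n^{1/7}\rceil$, the blocks at depths one and two have orders at most $r^6$ and $r^4$, and (5) applies at depth two. Thus

$$\rho\le4rn^2\cdot4r^{14}\cdot\sqrt2\,r^6=O(n^5).$$

For $\omega=\log_27$ we have $\theta+1/7<2.99$.

Finally, $\omega=3$ and $r=2$ give $\theta=3$ and $d=O(\log\log n)$. In each case, (1) gives the bound on $g_W$. ∎

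In Section 3.2 we make the classical pivot search a lower order term as well.

## 3 Communication avoiding LU_RVP

Algorithm 1 chooses each index after inspecting all the rows. On a distributed matrix this takes one synchronization per index. We therefore use it only for blocks held by a single processor, and we treat larger blocks by a rule that visits the rows in a fixed order.

### 3.1 Matrix algebra

Poulson [14] showed that a set with a given kernel can be sampled by an unpivoted elimination, using (2). Deterministic forms of volume sampling are also known [1, 7, 13]. The form below compares $\mu_H$ with a noisy copy of itself, so that each decision requires only two diagonal entries.

**Algorithm 3.** SELECT$(V)$, for an $m\times k$ matrix $V$ of rank $k$ with range $H$, where $m\ge2$.

1. Put $\eta=1/m$, $K=K_H$ and $\tilde K=\eta I+(1-2\eta)K$.
2. For $i=1,\dots,m$, put $\epsilon_i=1$ if $K_{ii}\ge\tilde K_{ii}$, and $\epsilon_i=0$ otherwise. Then update both $K$ and $\tilde K$ by (2), with $\epsilon=\epsilon_i$.
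3. Return $S=\{i:\epsilon_i=1\}$.

**Lemma 3.** *Algorithm 3 never divides by zero. It returns a pivot set for $H$ with $\|\Pi_S\|_F\le2m$.*

*Proof.* Draw $Z\sim\mu_H$, and reverse the membership of each index independently with probability $\eta$. Let $\tilde\mu$ be the distribution of the resulting set $\tilde Z$. It gives positive probability to every set. By (V1),

$$\Pr[T\subseteq\tilde Z]=\mathbb E\prod_{i\in T}\big(\eta+(1-2\eta)\mathbf 1_{i\in Z}\big)=\det\tilde K(T,T),$$

so the initial $\tilde K$ is a kernel for $\tilde\mu$.

Suppose that the first $i-1$ decisions have positive probability under $\mu_H$. By (V2), the two numbers compared at index $i$ are the probabilities of including $i$, given these decisions, under $\mu_H$ and $\tilde\mu$. The outcome chosen is at least as likely under $\mu_H$ as under $\tilde\mu$. Both probabilities are therefore positive. They are the absolute values of the two denominators in (2).

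Multiplying these inequalities over $i$ gives $\mu_H(S)\ge\tilde\mu(S)>0$, so $S$ is a pivot set. Moreover,

$$\mu_H(S)\ge\tilde\mu(S)\ge\eta^2(1-\eta)^{m-2}\sum_{i\in S,\;j\notin S}\mu_H(S-i+j).$$

Since $(1-\eta)^{m-2}\ge1/e$, equation (3) gives $\|\Pi_S\|_F^2\le k+em^2\le4m^2$. ∎

The two $m\times m$ kernels need not be formed. On the indices not yet visited, we keep

$$K=VMV^T,\qquad\tilde K=\eta I+V\tilde MV^T,$$

starting from $M=(V^TV)^{-1}$ and $\tilde M=(1-2\eta)M$. For the next block $V_J$ of $b$ rows, compute

$$Y=MV_J^T,\qquad C=V_JY,\qquad\tilde Y=\tilde MV_J^T,\qquad\tilde C=\eta I+V_J\tilde Y.\tag{6}$$

The decisions for these rows depend only on the $b\times b$ matrices $C$ and $\tilde C$. Let $D=\operatorname{diag}(1-\epsilon_i)_{i\in J}$. The $b$ updates (2) are Gaussian elimination with leading blocks $C-D$ and $\tilde C-D$, whose pivots are nonzero by Lemma 3. Together they amount to

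$$M\leftarrow M-Y(C-D)^{-1}Y^T,\qquad\tilde M\leftarrow\tilde M-\tilde Y(\tilde C-D)^{-1}\tilde Y^T.\tag{7}$$

For any $b\le k$, SELECT thus takes $O(mk^2)$ classical operations.

For the parallel algorithm we assume that

$$P=q^2,\quad q\ge2\text{ is a power of two},\quad h=\log_2P,\quad n=hqb\ \text{ with an integer }b\ge h.\tag{8}$$

The columns are divided into $h$ *wide panels*, each consisting of $q$ panels of width $b$. The pivot rows of a wide panel are chosen first. They are then ordered by repeated halving, following the pattern of recursive LU [18].

**Algorithm 4.** CALU_RVP. For $s=0,\dots,n/b-1$:

1. If $q$ divides $s$, apply SELECT to the first $qb$ columns of the active matrix, and move the selected rows to the top.
2. For $t=q,q/2,\dots,2$: if $t$ divides $s$, apply SELECT to the leading $tb\times(tb/2)$ block of the active matrix, and move the selected rows to the top.
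3. On one processor, order the rows of the leading $b\times b$ block by a local rule.
4. Eliminate $b$ columns without pivoting.

Each move keeps the relative order of the selected rows, and also that of the other rows.

The local rule may be any rule that finds an admissible order with $\rho\le\rho_b$ in $O(b^3)$ operations, possibly in expectation. Each line of Table 1 provides one. A deterministic rule is to continue halving with SELECT until the blocks have order one. By Lemmas 1 and 3, it gives

$$\rho_b\le(8b^2)^{\lceil\log_2b\rceil}.\tag{9}$$

### 3.2 Numerical stability of CALU_RVP

**Theorem 2.** *Assume (8), and let $A$ be nonsingular. In exact arithmetic, CALU_RVP produces an admissible order with*

$$g_W\le(3n)^{3\log_2P}\rho_b.$$

*If growth is measured only after multiples of $b$ steps, the factor $\rho_b$ can be omitted. In particular, $g_W$ is at most*

- *$n^{O(\log n)}$ with the deterministic local rule;*
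- *$n^{O(\log P+\log\log n)}$ with LU_RVP and classical multiplication as the local rule;*
- *$n^{O(\log P)}$ with LU_RVP and fast multiplication as the local rule.*

*Proof.* Let $Z_l$ be the set of pivot rows of the first $l$ wide panels. Let $\Pi'$ be the projector of the set chosen in step 1 for the next wide panel, padded with zeros on $Z_l$. The active columns of that panel, padded in the same way, belong to $H_{(l+1)qb}$. Hence $(I-\Pi')(I-\Pi_{Z_l})y$ vanishes on $Z_{l+1}$ and differs from $y$ by an element of this space. It follows that

$$I-\Pi_{Z_{l+1}}=(I-\Pi')(I-\Pi_{Z_l}).$$

Lemma 3 gives $\|I-\Pi'\|\le2n$. Since $\Pi_{Z_h}=I$, we obtain $\|\Pi_{Z_l}\|\le(2n)^{h-1}$ for every $l$. By Lemma 1, passing to the diagonal block of a wide panel costs a factor at most $2(2n)^{2h-2}$.

Now consider a diagonal block of order $tb$, at the moment when it is the leading block of the active matrix. Step 2 chooses a pivot set for its first $tb/2$ columns, which defines two diagonal blocks of half the order. The first becomes the leading block at once. The second is its Schur complement, and it becomes the leading block $t/2$ iterations later. Both are nonsingular, so every call to SELECT is valid.

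By Lemmas 1 and 3, each halving costs a factor at most $8n^2$. After $\log_2q=h/2$ halvings we reach the blocks of step 3. With (1), this gives

$$g_W\le\sqrt n\cdot2(2n)^{2h-2}(8n^2)^{h/2}\rho_b\le(3n)^{3h}\rho_b.$$

After a multiple of $b$ steps, the innermost projector is $0$ or $I$, so $\rho_b$ can be replaced by $1$. The three particular bounds follow from (9), Table 1 and $P\le n^2$. ∎

Wide panels also reduce the cost of the sequential classical search.

**Corollary 3.** *With classical multiplication and exact arithmetic, every nonsingular $A$ can be factored with row exchanges and $g_W\le n^{O(\log\log n)}$ in $\frac23n^3+O(n^3/\log\log n)$ expected operations.*

*Proof.* Use $p=\lceil\log_2\log_2n\rceil$ wide panels of nearly equal width. Choose the pivot rows of each by SELECT, and order them by Algorithm 2 with $r=2$. The search costs $O(p\cdot n(n/p)^2)$. As in the first paragraph of the preceding proof, $\rho\le2(2n)^{2p}(4n^3)^d$, with $d=O(\log\log n)$. ∎

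## 4 Lower bounds on communication

With $O(n^2/P)$ words of memory per processor, a classical LU factorization must move $\Omega(n^2/\sqrt P)$ words in $\Omega(\sqrt P)$ messages [2]. We count costs along the critical path, as in [10]. The matrix is stored in $b\times b$ blocks, distributed cyclically over a $q\times q$ grid.

**Theorem 4.** *Under (8), CALU_RVP uses $O(n^2/P)$ words of memory per processor, and*

$$\#\text{messages}=O(\sqrt P\log^3P),\qquad\#\text{words}=O\!\left(\frac{n^2\log P}{\sqrt P}\right),\qquad\#\text{flops}=\frac{2n^3}{3P}+O\!\left(\frac{n^3}{P\log P}\right).$$

*With a randomized local rule, the flop count holds in expectation.*

The proof is in Appendix C. Table 2 compares these counts with those of CALU_PRRP under the layout chosen in [10], whose panel width is $b'=n/(\sqrt P\log^2P)$. Our lower order flop term is larger by a factor $\log P$, and we have not optimized constants.

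**Table 2.** CALU_PRRP and CALU_RVP on $P$ processors.

| | CALU_PRRP [10] | CALU_RVP |
|---|---|---|
| messages | $O(\sqrt P\log^3P)$ | $O(\sqrt P\log^3P)$ |
| words | $O(n^2\log P/\sqrt P)$ | $O(n^2\log P/\sqrt P)$ |
| leading flop term | $2n^3/(3P)$ | $2n^3/(3P)$ |
| growth at panel boundaries | $(1+\tau b')^{O(\sqrt P\log^3P)}$ | $(3n)^{3\log_2P}$ |
| growth over all steps | can be exponential in $b'$ | $n^{O(\log n)}$ if deterministic; $n^{O(\log P)}$ if randomized with fast multiplication |

## 5 Conclusions

In exact arithmetic, a randomized search with fast multiplication finds a row order of polynomial growth in $o(n^3)$ expected operations. Under (8), a deterministic search gives quasi-polynomial growth with communication of the same order as CALU_PRRP.

Two questions remain unanswered here. The first is whether polynomial growth can be obtained by a deterministic polynomial time search. The second is whether the exponent $\log P$ can be replaced by a constant while keeping the number of messages near the lower bound. A practical implementation would also require a rounding error analysis of the pivot search, which as written forms Gram matrices.

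## Appendix A

We recall the proofs of (V1)–(V4).

**(V1).** For $Z=\operatorname{diag}(z_i)$, the Cauchy–Binet formula gives

$$\mathbb E\prod_{i\in S}(1+z_i)=\frac{\det V^T(I+Z)V}{\det V^TV}=\det(I+ZK_H).$$

Compare the coefficients of $\prod_{i\in T}z_i$.

**(V2).** Let $i\notin T$ and $T'=T\cup\{i\}$. Then

$$\Pr[T\subseteq S,\ i\in S]=\det K(T',T'),$$

$$\Pr[T\subseteq S,\ i\notin S]=\det K(T,T)-\det K(T',T')=-\det\big(K(T',T')-e_ie_i^T\big).$$

Take the Schur complement of the entry $(i,i)$, and divide by $K_{ii}$ or by $1-K_{ii}$, respectively.

**(V3).** For $\epsilon=0$, deleting row $i$ of $V$ leaves the minors that avoid this row unchanged. The remaining matrix has full column rank because the event has positive probability. For $\epsilon=1$, choose the basis so that row $i$ of $V$ is $(1,0,\dots,0)$. Up to sign, the minors that contain this row are the minors of $V$ with row $i$ and column $1$ deleted. The columns of that matrix form a basis of $H^{i,1}$.

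**(V4).** By Cramer's rule, $\Pi_S(j,i)^2=\mu_H(S-i+j)/\mu_H(S)$ for $i\in S$ and $j\notin S$. This proves (3). Each set of size $k$ can be written as $S-i+j$ in $k(m-k)$ ways, so $\mathbb E\|\Pi_S\|_F^2\le k+k(m-k)\le m^2$.

## Appendix B

We count the operations of Algorithms 1 and 2. Inverting a matrix of order $m$ costs $O(m^\omega)$ [4]. The same bound therefore holds for computing a kernel, a projector or a diagonal block. Note that $\omega\le\theta$, because $(\omega-2)(4-\omega)\le1$.

By (V1)–(V3), the vectors $x$ and $x'$ in Algorithm 1 are the diagonals of two kernels, each of which undergoes at most $m$ updates (2). We delay these updates, as in dynamic matrix inversion [15]. For each kernel we store an earlier version, at most $\beta$ pending rank one terms, and the current diagonal.

Forming the column needed in (2) then costs $O(m\beta)$. Updating the diagonal and drawing the next index cost $O(m)$. Every $\beta$ steps, the pending terms are applied by one product of an $m\times\beta$ matrix with a $\beta\times m$ matrix, at a cost $O((m/\beta)^2\beta^\omega)$. With $\beta=\lceil m^{1/(4-\omega)}\rceil$, Algorithm 1 takes

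$$O(m^\omega+m^2\beta+m^3\beta^{\omega-3})=O(m^\theta)$$

operations.

A call to Algorithm 2 makes at most two trials in expectation, whatever its input. Apart from its recursive calls, it therefore costs $O(tm^\theta)$ in expectation. Calls with $m>1$ occur only at depths with $N_j<n$. At such a depth there are at most $N_j$ calls, with $t\le rN_j$ and $m\le2n/N_j$. The total is

$$O\Big(rn^\theta\sum_{j\ge0}N_j^{2-\theta}\Big)=O(rn^\theta),$$

since $N_j\ge2^j$ and $\theta\ge5/2$.

## Appendix C

We prove Theorem 4. By a *round* we mean a constant number of broadcasts and reductions of $b\times b$ blocks, together with $O(b^3)$ operations per processor. Transfers in different grid rows, or in different grid columns, run concurrently. With binary trees, a round costs $O(h)$ messages and $O(hb^2)$ words. It costs $O(b^3+hb^2)=O(b^3)$ flops, because $b\ge h$.

**One call to SELECT.** Suppose that $V$ has $t$ block rows. It has at most $\min(t,q)$ consecutive block columns. Store block $(u,v)$ of $M$ and of $\tilde M$ on processor $(u\bmod q,\,v\bmod q)$, so that each processor holds at most one block of each.

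A block $V_{Jv}$ can be broadcast along grid column $v\bmod q$, and then from the diagonal processor along the corresponding grid row. Forming $V^TV=\sum_JV_J^TV_J$ therefore takes $t$ rounds. This matrix is positive definite, so block Gauss–Jordan elimination without pivoting inverts it in $O(t)$ rounds.

For each block row $J$, the matrices $Y$ and $\tilde Y$ in (6) are obtained by reductions along the grid rows. One further reduction gives $C$ and $\tilde C$. A single processor makes the $b$ decisions and broadcasts them, together with the two inverses in (7). The blocks of $Y$ and $\tilde Y$ are broadcast along grid rows and columns, and (7) is applied locally. The whole call thus takes $O(t)$ rounds.

**Moving the rows.** The selected rows of a block row go to consecutive positions, and so do the others. These positions are determined by a running count of the decisions. Each block row is therefore sent to at most four block rows of a second copy of the matrix. A processor holds at most $bn/q=hb^2$ entries of a block row, so moving it costs no more than one round.

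**The whole search.** Step 1 of Algorithm 4 makes $h$ calls, each with at most $n/b$ block rows. For each of the $h/2$ values of $t$, step 2 makes $n/(tb)$ calls with $t$ block rows. Each execution of step 3 costs one round, since the permutation is broadcast along a grid row and applied locally. In total there are $O(hn/b)=O(h^2q)$ rounds. They cost

$$O(h^3q)\text{ messages},\qquad O(h^3qb^2)=O(hn^2/q)\text{ words},\qquad O(h^2qb^3)=O\!\left(\frac{n^3}{Ph}\right)\text{ flops}.$$

**The elimination.** Each of the $hq$ executions of step 4 factors one diagonal block, and computes and broadcasts one block row and one block column. This costs $O(h)$ messages, $O(h^2b^2)$ words and $O(hb^3)$ flops. If $u$ block columns remain, the update costs at most $2b^3\lceil u/q\rceil^2$ flops per processor. Summing over $u<hq$ gives $O(h^2q)$ messages, $O(hn^2/q)$ words, and

$$\frac{2n^3}{3P}+O\!\left(\frac{n^3}{Ph}\right)\text{ flops}.$$

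Each processor stores its part of two copies of the matrix and $O(hb^2)$ further words. The local rules need $O(b^2)$ words when their kernels are formed one panel at a time. The memory per processor is therefore $O(n^2/P)$. ∎
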